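# A Suboptimality Gap Does Not Overcome the Long Horizon Barrier under Discounting: Cubic Sample Complexity with a Low-Rank $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov decision process (MDP) with $n$ states and $n$ actions whose optimal action-value matrix $Q^*$ is low rank, well conditioned, and has suboptimality gap $\Delta$. For finite horizons, Sam, Chen and Yu showed that $\tilde O(n/\Delta^2)$ generative-model samples identify an optimal policy, up to factors polynomial in the rank and horizon. We show that this guarantee cannot be extended to discounted MDPs, and we determine what replaces it. Already with rank two, discount factor $1/2$, gap $1/4$ and deterministic dynamics, every algorithm needs $\Omega(n^2)$ samples. When the rank, conditioning and effective horizon are polylogarithmic, the minimax sample complexity is
$$\min\{\,n^2/\Delta^2,\ \ n^3+n/\Delta^2\,\}$$
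up to an arbitrarily small power of $n$. Thus low rank gives no polynomial saving over tabular methods until the gap falls below $n^{-1/2}$. The lower bounds allow arbitrary adaptive queries and hold with known transitions. The upper bound holds for every discount factor and needs no structure on rewards or transitions.

## 1 Introduction

Learning a tabular MDP from a generative model takes a number of samples proportional to $|S||A|$, where $S$ and $A$ are the state and action spaces [4]. If $Q^*$ has rank $d$, it has only $O(d(|S|+|A|))$ degrees of freedom, and one may hope for a proportional number of samples. Shah, Song, Xu and Yang [2] obtained a bound linear in $|S|+|A|$ for sufficiently small discount factors $\gamma$. They left general $\gamma$ open.

**Low Rank with a Suboptimality Gap.** Sam, Chen and Yu [1] gave three conditions under which the sample complexity is linear in $|S|+|A|$ and polynomial in a finite horizon. These are a low-rank $Q^*$ with a suboptimality gap, a low-rank $Q^\pi$ for all near-optimal policies $\pi$, and low-rank rewards and transitions. They extend only the third to discounted MDPs [1, Theorem 18]. The first is attractive because it concerns $Q^*$ alone.

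Finite-horizon results usually carry over after replacing the horizon by $1/(1-\gamma)$, and the lower bound of [1] does not exclude this here. That bound forbids the learner from querying one entry per step, and its instances become easy once that entry can be queried.

**Our Contributions.** We show that the gap result does not carry over. Theorem 1 gives a short counterexample in which all structural parameters are absolute constants. Theorem 2, our main result, shows that essentially the whole tabular cost $n^2/\Delta^2$ is necessary for gaps down to almost $n^{-1/2}$, where it approaches $n^3$. Theorem 3 shows that this is where the obstruction ends: after a burn-in of $\tilde O(n^3)$ samples, $Q^*$ can be learned at the rate $n/\epsilon^2$ for every $\gamma<1$. Together they answer the tabular form of the question in [2].

| MDP Assumptions | Sample Complexity |
|---|---|
| Discounted, low-rank $Q^*$, gap $\Delta\ge n^{-1/2}$ (Corollary 4) | $n^2/\Delta^2$ |
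| Discounted, low-rank $Q^*$, gap $n^{-1}\le\Delta\le n^{-1/2}$ (Corollary 4) | $n^3$ |
| Discounted, low-rank $Q^*$, gap $\Delta\le n^{-1}$ (Corollary 4) | $n/\Delta^2$ |
| Finite horizon, low-rank $Q^*_h$, gap $\Delta$ [1, Theorem 7] | $\tilde O(n/\Delta^2)$ |
| Discounted, unstructured, gap $\Delta$ [4] | $\tilde O(n^2/\Delta^2)$ |

*Table 1: Sample complexity for $|S|=|A|=n$, with polylogarithmic rank, conditioning and horizon. The first three rows are tight up to an arbitrarily small power of $n$.*

## 2 Related Work

**Low Rank Structure across States and Actions.** Besides [1, 2], the closest work is by Stojanovic, Jedra and Proutiere [3]. They obtain sample complexity linear in $|S|+|A|$ for all discount factors, assuming that every deterministic policy has a low-rank, well-conditioned and non-spiky value matrix. Our lower bounds show that it is not enough to assume this for near-optimal deterministic policies.

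**Linear Function Approximation.** With known features and a linear $Q^*$, finite-horizon planning can be exponentially hard [6]. A gap makes it tractable with a generative model [5], though not online [7]. From [6, 7] we take the idea of hiding a rewarding action among nearly orthogonal alternatives. Infinite horizons are known to cause additional difficulties for linear $V^*$ [8] and for offline learning [9]. Those bounds are measured against the feature dimension. Our learner may inspect entire rows and columns, and only a state-action *pair* can be hidden from it.

**Techniques.** Our main construction treats an MDP as a game between a prover and a random verifier [10]. It uses one round of a sum-check argument [11] and Smolyak's sparse-grid combination formula [12]. Our algorithm uses a greedily grown core set, as in [14]. Its analysis uses the fact that extrapolation from a core set amplifies misspecification by about the square root of the dimension [13].

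## 3 Preliminaries

A discounted MDP is a tuple $(S,A,P,R,\gamma)$ with finite $S$ and $A$, rewards in $[0,1]$ with means $r(s,a)$, and effective horizon $H=1/(1-\gamma)$. The optimal value functions are the unique solution of
$$Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a). \tag{1}$$
A stationary policy $\pi$ is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for all $s$. Since $Q^\pi\le Q^*$,
$$V^*(s)-V^\pi(s)\ \ge\ \sum_a\pi(a|s)\big(V^*(s)-Q^*(s,a)\big). \tag{2}$$
A query $(s,a)$ to the generative model returns a fresh reward and next state. An algorithm with budget $T$ makes at most $T$ queries, which may be adaptive and randomized.

**Notation.** We write $\|M\|_\infty$ for the largest absolute entry of $M$, $\sigma_i(M)$ for its $i$-th largest singular value, and $M^\dagger$ for its pseudoinverse. Also $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$ and $n=\max(|S|,|A|)$.

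## 4 Assumptions

We use the discounted versions of the hypotheses of [1, Theorem 7].

**Assumption 1 (Low-rank $Q^*$ with Anchors).** The matrix $Q^*$ has rank $d$ and $\|Q^*\|_\infty\ge1$. The learner is given $k$, $\alpha$, and sets $S^\#\subseteq S$ and $A^\#\subseteq A$ of size at most $k$ such that $\sigma_d(Q^*(S^\#,A^\#))\ge\|Q^*\|_\infty/\alpha$.

The condition $\|Q^*\|_\infty\ge1$ fixes the scale of $Q^*$ relative to the noise. All our hard instances satisfy it.

**Assumption 2 (Suboptimality Gap).** The learner is given $\Delta>0$ such that every difference $V^*(s)-Q^*(s,a)$ is either zero or at least $\Delta$.

As in [1], ties are allowed. The *condition number* of $Q^*$ is $\kappa=\sigma_1(Q^*)/\sigma_d(Q^*)$. The matrix is *$\mu$-incoherent* if the rows of its left and right singular factors have squared norms at most $\mu d/|S|$ and $\mu d/|A|$, respectively.

## 5 Information Theoretic Lower Bound at Rank Two

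**Theorem 1.** *For every $\gamma\in(0,1)$ and $m\ge1$, there is a family of deterministic MDPs with $4m+1$ states, $4m$ actions and common transitions that satisfies Assumptions 1 and 2 with*
$$d=k=2,\qquad \kappa=1,\qquad \alpha=\gamma^{-2},\qquad \mu=2\gamma^{-2},\qquad \Delta=\gamma(1-\gamma).$$
*Any algorithm that returns a $\frac{1-\gamma}4$-optimal policy with probability $2/3$ on every member has budget at least $\frac23m^2-m$.*

*Proof.* The states are $x_1,\dots,x_m$, $y_1,\dots,y_m$, $m$ copies each of $g$ and $g'$, and a sink $\bot$. The actions are $b_1,\dots,b_m$, $c_1,\dots,c_m$, and $m$ copies each of $e$ and $e'$. Members are indexed by $(i^*,j^*)\in[m]^2$.

- The pairs $(x_i,b_j)$ and $(y_j,c_i)$ pay $\mathbf 1\{(i,j)=(i^*,j^*)\}$ and lead to $\bot$.
- The pairs $(x_i,e)$ and $(g',c_i)$ pay $0$ and lead to $x_i$.
- The pairs $(y_j,e')$ and $(g,b_j)$ pay $0$ and lead to $y_j$.
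- The pairs $(g,e)$ and $(g',e')$ pay $\gamma^2$ and lead to $\bot$.
- All other pairs pay $0$ and lead to $\bot$.

Put $I_i=\mathbf 1\{i=i^*\}$ and $J_j=\mathbf 1\{j=j^*\}$. By (1), $V^*(x_i)=I_i$, $V^*(y_j)=J_j$ and $V^*(g)=V^*(g')=\gamma$. On the rows $x_i,g$ and columns $b_j,e$,
$$Q^*=\begin{pmatrix}I_iJ_j&\gamma I_i\\ \gamma J_j&\gamma^2\end{pmatrix}=\begin{pmatrix}I_i\\ \gamma\end{pmatrix}\begin{pmatrix}J_j&\gamma\end{pmatrix}.$$
The block on the rows $y_j,g'$ and columns $c_i,e'$ is the transpose of this one, and all other entries vanish. Both nonzero singular values equal $1+\gamma^2m$. Each row of a singular factor has squared norm at most $1/(1+\gamma^2m)\le4/(\gamma^2(4m+1))$. The anchors $\{g,g'\}$ and $\{e,e'\}$ give $\gamma^2$ times the identity. The positive gaps lie in $\{1,\,1-\gamma,\,\gamma,\,\gamma-\gamma^2\}$. This verifies the parameters.

By (2), a $\frac{1-\gamma}4$-optimal policy has $\pi(b_{j^*}|x_{i^*})\ge3/4$. Fix the algorithm's randomness and run it with both unit rewards removed. Each query would be answered differently by at most one member. The output satisfies $\pi(b_j|x_i)\ge 3/4$ for at most $m$ pairs $(i,j)$. Hence the algorithm succeeds on at most $T+m$ members. Averaging over its randomness gives $T+m\ge\frac23m^2$. ∎

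Each hidden reward alone would be an isolated spike in $Q^*$. Together, each supplies the column that absorbs the other into an incoherent rank-one block. This circular dependence cannot occur in a finite-horizon problem, where values depend only on later steps.

Rank two is the first case in which there is a pair to hide. If $Q^*=uv^\top$ with $u,v\ge0$, a maximizer of $v$ is optimal at every state, so there are only $|A|$ candidate policies.

## 6 Algorithm

The algorithm behind our upper bound first computes a tabular estimate of $Q^*$ with accuracy about $n^{-1/2}$. It then runs value iteration on $\tilde O(kn)$ pairs and extrapolates to the rest. The extrapolation weights are chosen so that the weighted combination of transition vectors is close to a *probability* vector. This preserves the contraction of the Bellman operator.

### 6.1 Formal Algorithm Statement

**Hyperparameters:** For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, set
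$$\Lambda=\alpha k,\qquad \zeta=\frac{\epsilon}{24\Lambda H^2\sqrt{kn}},\qquad \bar m=\Big\lceil 6kn\log_2\frac{18\Lambda^2}{\zeta^2}\Big\rceil,\qquad \beta_0=\frac1{256\Lambda^3H\sqrt{\bar m}},$$
$$J=\lceil4H\log(1/\epsilon)\rceil,\qquad \iota=\log\frac{2(J+1)(\bar m+n^2)}\delta,$$
$$N_0=\lceil H^4\iota/\beta_0^2\rceil,\qquad N_1=\lceil128H^2\bar m\iota\rceil,\qquad N_2=\lceil32H^4\iota/\epsilon^2\rceil.$$

**Initialize:** Query every pair $N_0$ times. Let $Q$ be the optimal action-value function of the empirical MDP, and let $\beta=\beta_0$.

While $\beta>\epsilon$:

- **Step 1 (Linearize).** For each $s$, choose a row vector $U_s$ minimizing $\|Q(s,A^\#)-U_sQ(S^\#,A^\#)\|_\infty$ subject to $\|U_s\|_1\le\Lambda$. For each $a$, choose a column vector $W_a$ minimizing $\|Q(S^\#,a)-Q(S^\#,A^\#)W_a\|_\infty$ subject to $\|W_a\|_1\le\Lambda$. With $e_s,e_a$ standard basis vectors, put $\psi(s,a)=(e_a\otimes U_s^\top,\ e_s\otimes W_a)$.

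- **Step 2 (Build a core set).** Maintain an initially empty list of pairs $x_i$ with empirical transition vectors $\hat P_i$. Call a pair $x$ *covered* if there are weights $c(x)$ and a probability vector $\rho(x)$ on $S$ with
$$\|c(x)\|_2\le1,\qquad\Big\|\sum_ic_i(x)\big(\psi(x_i),\hat P_i\big)-\big(\psi(x),\rho(x)\big)\Big\|_2\le\zeta. \tag{3}$$
While an uncovered pair exists, append it and estimate its transition vector from $N_1$ fresh samples. Then fix a solution of (3) for every $x$.

- **Step 3 (Update).** Let $V(s)$ be $\max_aQ(s,a)$ clipped to $[0,H]$. For each $x_i$, let $\hat B_i$ be the average of $N_2$ fresh samples of the reward plus $\gamma V(s')$. Set $Q(x)\leftarrow\sum_ic_i(x)\hat B_i$ for all $x$, and $\beta\leftarrow(1-\frac1{4H})\beta$.

All the optimization problems in these steps are convex.

## 7 Main Results

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is a constant $C$ such that the following holds for all sufficiently large $n$. Let $H=\log^2n$ and $n^{-1/2+\eta}\le\Delta\le(\log n)^{-C}$. There is a family of MDPs with $|S|=|A|=n$ and a common transition kernel that satisfies Assumptions 1 and 2 with $d,k,\alpha,\mu,\kappa\le(\log n)^C$. Any algorithm that returns a $\Delta$-optimal policy with probability $2/3$ on every member has budget*
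$$T\ \ge\ \frac{n^2}{\Delta^2(\log n)^C}.$$
*The same bound holds for estimating $Q^*$ within entrywise error $\Delta$.*

**Theorem 3.** *Under Assumption 1, for every $\gamma\in(0,1)$, the algorithm of Section 6 returns $Q$ with $\|Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. Its budget is*
$$\tilde O\Big(\alpha^6k^7H^6\,|S||A|(|S|+|A|)+\frac{kH^5(|S|+|A|)}{\epsilon^2}\Big).$$

The proofs are in Appendices A and B.

### 7.1 Discussion of Optimality

Consider all MDPs with $|S|=|A|=n$ that satisfy Assumptions 1 and 2 with $k,\alpha,\mu,\kappa,H\le(\log n)^C$. Let $T_C(n,\Delta)$ be the smallest budget with which an algorithm returns an optimal policy with probability $2/3$ on each of them.

**Corollary 4.** *Let $b>0$ and $e(b)=\min\{2+2b,\ \max\{3,\,1+2b\}\}$. For every $\eta\in(0,1)$ and every sufficiently large $C$, all large $n$ satisfy*
$$n^{e(b)-\eta}\le T_C(n,n^{-b})\le n^{e(b)+\eta}.$$

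*Proof.* Put $\Delta=n^{-b}$. A policy that is greedy for a $\Delta/3$-accurate estimate of $Q^*$ is optimal. Theorem 3 supplies such an estimate with $\tilde O(n^3+n/\Delta^2)$ samples. The initialization alone, run with $\Delta/3$ in place of $\beta_0$, supplies one with $\tilde O(n^2/\Delta^2)$.

Applying Theorem 2 with $\eta/3$ and gap $\max\{\Delta,n^{-1/2+\eta/3}\}$ gives the lower bound $n^{\min\{2+2b,3\}-\eta}$. For the remaining term, take $H=2$ and Bernoulli rewards with means $\frac12+\Delta\mathbf 1\{a=a_*\}$ at every state. Then $Q^*$ has identical rows, with $k=\kappa=1$, $\alpha\le2$ and $\mu\le4$. Lemma 8 gives $T\ge n/(11\Delta^2)$. ∎

**Near-optimal Policies.** By (2), a deterministic $\epsilon$-optimal policy with $\epsilon<\Delta$ is optimal, so its value matrix is $Q^*$. Our instances therefore satisfy [1, Assumption 3] for deterministic policies, which is all that the proof of [1, Theorem 8] uses. That form of their theorem also fails under discounting. We make no claim about the assumption over all randomized policies.

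### 7.2 Proof Sketch

**The Scale $n^{-1/2}$.** Within entrywise distance $\beta$ of a well-conditioned matrix, the rank-$d$ matrices differ from a linear space of dimension $O(dn)$ by about $\beta^2$. Extrapolating from a core set multiplies this error by $\sqrt n$. Value iteration therefore contracts once $\sqrt n\,\beta^2\ll\beta$. Reaching that accuracy at all $n^2$ pairs costs $n^3$ samples.

**The Lower Bound.** We hide rewards of size about $\lambda$ at a few pairs, so that finding one costs about $n^2/\lambda^2$ samples. To keep the rank low, the transitions must cancel the resulting spikes without depending on their location. With only $n$ states, a sparse-grid formula cancels them up to a low-rank error of size about $\lambda n^{-1/2}$. When $\lambda\gg n^{-1/2}$, this error is a sum of products of two factors of size at most $\lambda$. We arrange for each factor to be a combination of optimal values of other states. Anchor rows and columns can then reproduce the factors by moving to those states, which reveals nothing to the learner.

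## 8 Conclusion

A low-rank $Q^*$ with a gap yields sample complexity linear in $n$ for finite horizons. Under discounting, the same assumptions can require the tabular number of samples, up to a cubic ceiling. Theorem 2 uses polylogarithmic rank, conditioning and effective horizon, and we do not know whether the exponent three is attained when these are constants. The optimal powers of $k$, $\alpha$ and $H$ also remain open.

## Appendix A: Proof of Theorem 2

We build a core MDP with signed mean rewards, factor its optimal action-value matrix, and then add anchors and rescale.

### A.1 Parameters

Let $C_1=\max\{3,1/\eta\}$ and choose a prime $q\in[(\log n)^{C_1},2(\log n)^{C_1}]$. Let $L$ be the largest integer with $q^{2L+5}\le n$. Put $K=2L$ and $\lambda=24q\Delta$. For $C\ge C_1+1$ and large $n$,
$$L\ge2,\qquad q\ge400L^2,\qquad H\ge16L(K+4),\qquad 64q^2(K/q)^L\le\lambda\le1. \tag{4}$$
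The first three hold because $K\to\infty$ and $K=o(\log n)$. For the last, $K\le q^\eta$ and $q^K>n/q^7$ give $(K/q)^L\le q^4n^{-1/2+\eta/2}$, and $q$ is polylogarithmic in $n$.

Define
$$\lambda_j=\lambda\big(\gamma(1-4/q)\big)^j,\qquad c=\frac{\gamma\lambda_{K+3}}{2L-1},\qquad\varphi=2Lc-\lambda,\qquad\nu=\frac{\gamma\lambda_{K+2}}q.$$
By (4), $\gamma\lambda_{K+3}/\lambda\ge1-\frac{K+4}H-\frac{4(K+3)}q\ge1-\frac1{8L}$. Hence $2Lc\ge\lambda(1-\frac1{8L})(1+\frac1{2L})\ge\lambda(1+\frac1{4L})$, and
$$\frac\lambda{4L}\le\varphi\le\lambda,\qquad Lc\le\gamma\lambda_{K+2}\le\lambda,\qquad\gamma\nu\ge\frac\lambda{2q}. \tag{5}$$

Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $K$, identified with their coefficient vectors. The number $\operatorname{agr}(z,z')$ of points at which $z,z'\in\mathcal P$ agree lies in $\mathcal N=\{0,1,\dots,K-1,q\}$. It equals $q$ exactly when $z=z'$.

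The hidden parameter is $\theta=(z_0,a_*)\in\mathcal P^2$. We write $z_t=z_0+ta_*$ for $t\in\mathbb F_q$.

### A.2 The Core MDP

The actions are *quit*, $q^2$ *test* actions, and one *probe* for each $a\in\mathcal P$. Every pair not specified below pays $0$ and leads to a sink $\bot$.

**Statement states.** Most states are statements about $\theta$, each labelled with a level and an index $t\in\mathbb F_q$. Their truth depends on $\theta$, but the set of states does not. A *$z$-literal* is an equation $z_t(p)=b$, and an *$a$-literal* is an equation $a_*(p)=b$, where $p,b\in\mathbb F_q$. We regard $\bot$ as false. A statement of level $j\ge1$ has at most $q^2$ tests, assigned to distinct test actions. Each test pays $-4\gamma\lambda_{j-1}/q$ and leads to level $j-1$ or to $\bot$.

- *Level $K+3$.* With $z$-literals $X_i$ and $a$-literals $Y_i$, there are $2L-1$ types of statement:
$$(X_1\wedge\dots\wedge X_m\wedge Y_1)\ \vee\ (X_1\wedge Y_1\wedge\dots\wedge Y_{L+1-m}),\qquad m\in[L],$$
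$$X_1\wedge\dots\wedge X_m\wedge Y_1\wedge\dots\wedge Y_{L-m},\qquad m\in[L-1].$$
There is one test for each disjunct, leading to that disjunct. The second form has a single disjunct.

- *Level $K+2$.* These are the conjunctions of at most $L+1$ literals, with the $z$-literals listed first. The single test leads to a linear combination of these equations with independent uniform coefficients in $\mathbb F_q$.

- *Level $K+1$.* These are the equations $f(z_t)+g(a_*)=b$ that can arise in this way, where $f,g$ are linear functionals on $\mathcal P$. There is a test for each $(b_0,b_2)\in\mathbb F_q^2$. It draws a uniform $\tau\in\mathbb F_q$ and leads to the statement
$$(g+\tau f)(z_{t+\tau})=b_0+b\tau+b_2\tau^2.$$

- *Level $j\in[K]$.* For arbitrary field elements $w_i,f_i,b$, these state that the first $K-j$ coefficients of $z_t$ are $w_1,\dots,w_{K-j}$ and that $\sum_{i>K-j}f_i\,(z_t)_i=b$. In particular, level $K$ contains every linear equation in $z_t$. There is a test for each $w\in\mathbb F_q$, which appends $w$ to the prefix and replaces $b$ by $b-f_{K-j+1}w$. At $j=1$, it leads to the level-$0$ state with the completed coefficient vector if the new $b$ is zero, and to $\bot$ otherwise.

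- *Level $0$.* The state $(t,z)$, with $z\in\mathcal P$, is the statement $z_t=z$.

**Probes.** At $(t,z)$, the probe $a$ has mean reward
$$-\varphi+c\,\mathbf 1\{z=z_t,\ a=a_*\}. \tag{6}$$
It leads to a level-$(K+3)$ statement of uniformly random type with the same $t$. Its literals are $X_i:\ z_t(p_i)=z(p_i)$ and $Y_i:\ a_*(p'_i)=a(p'_i)$, where all points $p_i,p_i'$ are independent and uniform.

**Counters.** For $0\le i<K$ there are also states $(t,z,i)$ and $(a,i)$, where $z,a\in\mathcal P$. Each has one test, which pays $-i\nu$ and draws a uniform $p$. It leads to the level-$(K+2)$ statement $z_t(p)=z(p)$, or to $a_*(p)=a(p)$ with index $0$, respectively.

Only the indicator in (6) depends on $\theta$. Let $V^\theta,Q^\theta$ be the optimal value functions of the core MDP.

**Lemma 5.** *A level-$j$ statement has value $\lambda_j$ if it is true and $0$ otherwise. Also $V^\theta(\bot)=0$,*
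$$V^\theta(t,z,i)=\nu(\operatorname{agr}(z,z_t)-i)_+,\qquad V^\theta(a,i)=\nu(\operatorname{agr}(a,a_*)-i)_+.$$
*Every positive gap is at least $\lambda/(2q)$. At $(t,z_t)$, every action other than $a_*$ has gap at least $\lambda$.*

*Proof.* Tests at statement states have two properties. Each reaches a true statement with probability either $1$ or at most $2/q$. Moreover, a statement is true exactly when one of its tests has probability $1$.

At level $K+3$ and levels $1,\dots,K$, both properties are immediate. At level $K+2$, a random combination of equations that are not all true holds with probability $1/q$. At level $K+1$,
$$(g+\tau f)(z_{t+\tau})=g(z_t)+\tau\big(f(z_t)+g(a_*)\big)+\tau^2f(a_*).$$
Some $(b_0,b_2)$ makes this polynomial equal to $b_0+b\tau+b_2\tau^2$ exactly when the statement is true. Distinct polynomials of degree at most two agree at no more than two points.

We now verify that the claimed values solve (1). Quit and all unspecified actions have value $0$. A test at level $j$ with success probability $\omega$ has value $\gamma\lambda_{j-1}(\omega-4/q)$. This is $\lambda_j\ge\lambda/2$ if $\omega=1$, and at most $-2\gamma\lambda_{j-1}/q\le-\lambda/q$ otherwise. The test at a counter has value $\nu(\operatorname{agr}-i)$, an integer multiple of $\nu\ge\lambda/(2q)$.

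The probe $a_*$ at $(t,z_t)$ always reaches a true statement. Its value is therefore $-\varphi+c+\gamma\lambda_{K+3}=2Lc-\varphi=\lambda$. Every level-$(K+3)$ statement implies $X_1\wedge Y_1$, which has probability at most $K/q$ unless $z=z_t$ and $a=a_*$. By (4) and (5), all other probes at level $0$ have value at most $-\varphi+\lambda K/q\le-\lambda/q$. Taking maxima proves both the values and the gaps. ∎

### A.3 Factoring the Action-Value Matrix

Call a function $h(\theta)$ *realizable* if
$$h(\theta)=r_0+\gamma\sum_{s'}\rho(s')V^\theta(s')$$
for some $r_0\in[-1,1]$ and some distribution $\rho$ on core states, both independent of $\theta$. Such a function is the value of an action whose samples carry no information about $\theta$. Since $V^\theta(\bot)=0$, constants in $[-1,1]$ are realizable. For the same reason, realizability is preserved under multiplication by a constant in $[0,1]$.

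**Lemma 6.** *There are $D\le2q^3-2$ and signs $\chi_i\in\{\pm1\}$, independent of $\theta$, such that*
$$Q^\theta(s,a)=\sum_{i=1}^D\chi_i\,u_i^\theta(s)\,v_i^\theta(a).$$
*Each entry $u_i^\theta(s)$ and $v_i^\theta(a)$ is realizable and lies in $[-1,1]$, and $u_i^\theta(\bot)=v_i^\theta(\mathrm{quit})=0$.*

*Proof.* Each test column contributes one term, with $u$ that column and $v$ the indicator of the action. The column is realized by its own rewards and transitions. The remaining nonzero entries lie in the block of level-$0$ states and probes. We factor this block and extend the factors by zero.

Put $x=\operatorname{agr}(z,z_t)/q$ and $y=\operatorname{agr}(a,a_*)/q$. The two forms of level-$(K+3)$ statement are true with probabilities $x^my+xy^{L+1-m}-x^my^{L+1-m}$ and $x^my^{L-m}$. Define
$$G(x)=\sum_{m=1}^Lx^m,\qquad\Pi(x,y)=\sum_{m=1}^Lx^my^{L+1-m}-\sum_{m=1}^{L-1}x^my^{L-m}.$$
Averaging over the types gives
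$$Q^\theta((t,z),a)=-\varphi+c\,yG(x)+c\,xG(y)+c\,E(x,y),\qquad E(x,y)=\mathbf 1\{x=y=1\}-\Pi(x,y). \tag{7}$$
The constant $-\varphi$ contributes one term.

*The two middle terms.* We have
$$c\,yG(x)=\sum_{p,b}\Big[\frac cq\,G(x)\,\mathbf 1\{a_*(p)=b\}\Big]\cdot\mathbf 1\{a(p)=b\}.$$
The second factor does not depend on $\theta$. To realize the first, draw $m$ uniformly from $[L]$ and draw $X_1,\dots,X_m$ as for a probe. Move to the level-$(K+2)$ conjunction of these literals with $a_*(p)=b$. This realizes $\gamma\lambda_{K+2}G(x)\mathbf 1\{a_*(p)=b\}/L$. Multiply it by $Lc/(q\gamma\lambda_{K+2})$, which is at most $1$ by (5). This gives $q^2$ terms. In the same way,
$$c\,xG(y)=\sum_{t',p,b}\mathbf 1\{t=t',\ z(p)=b\}\cdot\Big[\frac cq\,G(y)\,\mathbf 1\{z_{t'}(p)=b\}\Big]$$
gives $q^3$ terms with realizable factors.

*The residual.* The sums in $\Pi$ telescope to $\Pi(1,y)=y^L$ and $\Pi(x,1)=x^L$. Hence $E(1,1)=0$. When $x,y\le K/q$, both sums in $\Pi$ lie in $[0,L(K/q)^L]$. It follows that
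$$|E(N/q,N'/q)|\le L(K/q)^L\qquad\text{for all }N,N'\in\mathcal N.$$
Also $E$ vanishes when $N=0$ or $N'=0$.

Every function $h$ on $\mathcal N$ with $h(0)=0$ can be written as $h(N)=\sum_{i=0}^{K-1}w_i(N-i)_+$ with $|w_i|\le4\max|h|$. Indeed, take $w_i$ to be the change of slope at $i$ of the piecewise linear interpolant, with slope zero to the left of $0$. Applying this linear expansion in each variable gives
$$c\,E(N/q,N'/q)=\sum_{i,i'=0}^{K-1}w_{ii'}(N-i)_+(N'-i')_+.$$
The coefficients do not depend on $\theta$. By (4) and (5),
$$|w_{ii'}|\le16cL(K/q)^L\le16\lambda(K/q)^L\le\frac{\lambda^2}{4q^2}\le(\gamma\nu)^2.$$
By Lemma 5, the $(i,i')$ term equals
$$\pm\ \big[\gamma V^\theta(t,z,i)\big]\cdot\Big[\frac{|w_{ii'}|}{(\gamma\nu)^2}\,\gamma V^\theta(a,i')\Big],$$
with the sign of $w_{ii'}$. Both factors are realizable.

In total $D=q^3+2q^2+K^2+1\le2q^3-2$. Every factor is an indicator or has absolute value at most $\lambda\le1$. ∎

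### A.4 Adding Anchors

**Lemma 7.** *The core family extends to a family with $|S|=|A|=n$, common transitions and common anchors, that satisfies Assumptions 1 and 2 with*
$$d=k=D+2,\qquad\alpha=36Hd,\qquad\kappa\le2d\alpha,\qquad\mu\le4d\alpha^2.$$
*Its rewards are Bernoulli with means in $[1/4,3/4]$. They differ from those of a fixed reference MDP only at the pairs $((t,z_t),a_*)$, and there by $c/12\le2q\Delta$. At $(0,z_0)$, every action other than $a_*$ has gap at least $2q\Delta$.*

*Proof.* Add states $s_0,\dots,s_D$ and actions $a_0,\dots,a_D$. Extend $Q^\theta$ to the following matrix $\tilde Q$, where $i,j\ge1$.

| | core action $a$ | $a_0$ | $a_j$ |
|---|---|---|---|
| core state $s$ | $Q^\theta(s,a)$ | $-2$ | $u_j^\theta(s)-2$ |
| $s_0$ | $0$ | $2$ | $-2$ |
| $s_i$ | $v_i^\theta(a)$ | $2$ | $\chi_i\mathbf 1\{i=j\}-2$ |

By Lemma 6, every new entry is a constant plus a realizable function. Give that pair the corresponding mean reward, which lies in $[-3,3]$, and the corresponding transition. Neither depends on $\theta$.

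At core states, new actions have value at most $-1$, while $V^\theta\ge0$. At new states, $a_0$ has value $2$ and all other actions have value at most $1$. Thus $\tilde Q$ solves (1), and all new positive gaps are at least $1$.

Replace each mean reward $r$ by a Bernoulli reward with mean $\frac12+\frac r{12}$. Then $Q^*=(6H+\tilde Q)/12$, so $1\le\|Q^*\|_\infty\le3H/4$. All gaps are divided by $12$. Lemma 5 gives the claims about gaps, since $\lambda/(24q)=\Delta$.

*Rank.* Extend $u_i^\theta$ by $\chi_i$ at $s_i$ and zero at the other new states. Extend $v_i^\theta$ by $\chi_i$ at $a_i$ and zero at the other new actions. Then
$$12Q^*=\sum_{i=1}^D\chi_i\,u_i^\theta(v_i^\theta)^\top+4\cdot\mathbf 1_{\text{new states}}\,e_{a_0}^\top+\mathbf 1w^\top,$$
where $w$ is $6H$ on core actions and $6H-2$ on new actions. So the rank is at most $d$.

*Anchors.* Take $S^\#=\{\bot,s_0,\dots,s_D\}$ and $A^\#=\{\mathrm{quit},a_0,\dots,a_D\}$. On these columns, the rows of $M=12Q^*(S^\#,A^\#)$ are $w$, $w+4e_{a_0}$, and $w+4e_{a_0}+\chi_ie_{a_i}$ for $i\in[D]$.

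Suppose $\|M\xi\|_2\le1$. Subtracting rows shows $|\xi_{a_i}|\le2$ for $0\le i\le D$. The first row then gives $|\xi_{\mathrm{quit}}|\le2d$. Hence $\|\xi\|_2\le4d$, and $\sigma_d(M)\ge1/(4d)$. The rank is therefore exactly $d$. Since $\|12Q^*\|_\infty\le9H$, we may take $\alpha=36Hd$.

*Size.* Each literal, or each term of a linear combination, is described by two field elements. Thus each of levels $K+1$, $K+2$ and $K+3$ has at most $(L+2)^2q^{2(L+1)+2}\le q^{K+5}/100$ states. Each lower level has at most $q^{K+2}$ states, and there are at most $2Kq^{K+1}$ counters. Including $\bot$ and the new states, there are at most $q^{K+5}/2\le n/2$ states. There are $q^K+q^2+D+2\le n/2$ actions.

*Conditioning.* Fill both spaces up to size $n$ with copies of the anchors, distributed as evenly as possible. No transition enters a copied state. This only repeats rows and columns of $Q^*$, and each anchor now appears at least $n/(2d)$ times. Passing to a submatrix with equally many copies of each anchor gives
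$$\sigma_d(Q^*)\ge\frac n{2d}\,\sigma_d(Q^*(S^\#,A^\#))\ge\frac{n\|Q^*\|_\infty}{2d\alpha}.$$
Since $\sigma_1(Q^*)\le n\|Q^*\|_\infty$, we get $\kappa\le2d\alpha$. Each row of a singular factor has norm at most $\sqrt n\|Q^*\|_\infty/\sigma_d(Q^*)\le2d\alpha/\sqrt n$. This gives $\mu\le4d\alpha^2$. ∎

### A.5 The Information Argument

The last step is a standard change of measure.

**Lemma 8.** *Let finitely many MDPs $M_\theta$ and a reference MDP $M_0$ have common transitions and Bernoulli rewards with means in $[1/4,3/4]$. Suppose that the mean at each pair differs from its mean in $M_0$ for at most a $1/Z$ fraction of the $\theta$, and by at most $\omega$. Suppose that each possible output is correct for at most a $1/6$ fraction of the $\theta$. Then an algorithm that is correct with probability $2/3$ for every $\theta$ has budget $T\ge Z/(11\omega^2)$.*

*Proof.* Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the transcript and output. The KL divergence between two such Bernoulli laws is at most $\frac{16}3\omega^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $\frac{16}3\omega^2$ times the $\mathbb P_0$-expected number of queries to pairs changed by $\theta$. Its average over $\theta$ is thus at most $16T\omega^2/(3Z)$. Under $\mathbb P_0$, the probability of being correct for $\theta$ averages to at most $1/6$. The inequalities of Pinsker and Jensen give
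$$\frac23\le\frac16+\sqrt{\frac{8T\omega^2}{3Z}},$$
so $T\ge3Z/(32\omega^2)\ge Z/(11\omega^2)$. ∎

*Proof of Theorem 2.* Use the family of Lemma 7. Call a policy correct for $\theta$ if it plays $a_*$ at $(0,z_0)$ with probability greater than $1/2$. By (2) and the gap $2q\Delta$ at that state, every $\Delta$-optimal policy is correct. So is the greedy policy of every $\Delta$-accurate estimate of $Q^*$.

A fixed policy is correct for at most $q^K$ of the $q^{2K}$ parameters. The pair $((t,z),a)$ is changed only by $\theta=(z-ta,a)$. Lemma 8 with $Z=q^{2K}$ and $\omega=2q\Delta$ gives
$$T\ge\frac{q^{2K}}{44q^2\Delta^2}\ge\frac{n^2}{44q^{16}\Delta^2}.$$
Since $q\le2(\log n)^{C_1}$, $d\le2q^3$ and $H=\log^2n$, all claims hold for a large enough $C=C(\eta)$. ∎

## Appendix B: Proof of Theorem 3

Note that $\Lambda\ge1$, because $\sigma_d(Q^*(S^\#,A^\#))\le k\|Q^*\|_\infty$.

**Lemma 9.** *If $\|Q-Q^*\|_\infty\le\beta$ in Step 1, there is a vector $\vartheta$ with $\|\vartheta\|_2\le2\Lambda H\sqrt{2kn}$ such that $|Q^*(x)-\langle\psi(x),\vartheta\rangle|\le16\Lambda^3\beta^2$ for every pair $x$.*

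*Proof.* Put $M=Q^*(S^\#,A^\#)$, $X=Q^*(S,A^\#)$ and $Y=Q^*(S^\#,A)$. Since $M$ and $Q^*$ have the same rank, $Q^*=XM^\dagger Y$, $XM^\dagger M=X$ and $MM^\dagger Y=Y$. Also $\|M^\dagger\|_{op}\le\alpha/\|Q^*\|_\infty\le\alpha$.

Row $s$ of $XM^\dagger$ has $\ell_1$ norm at most $k\alpha=\Lambda$. It is therefore feasible for the problem defining $U_s$, with objective at most $(1+\Lambda)\beta$. Let $U$ have rows $U_s$ and $W$ have columns $W_a$. Replacing $Q$ by $Q^*$ changes the objective by at most $(1+\Lambda)\beta$, so $\|X-UM\|_\infty\le4\Lambda\beta$. Likewise $\|Y-MW\|_\infty\le4\Lambda\beta$. Expanding the last product verifies that
$$Q^*=UY+(X-UM)W+(X-UM)M^\dagger(Y-MW).$$
Each entry of the last term is at most $\alpha k(4\Lambda\beta)^2=16\Lambda^3\beta^2$ in absolute value. The first two terms sum to $\langle\psi(\cdot),\vartheta\rangle$, where $\vartheta$ lists the columns of $Y$ and the rows of $X-UM$. This vector has at most $2kn$ entries, each bounded by $2\Lambda H$. ∎

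**Lemma 10.** *Step 2 always ends with at most $\bar m$ pairs in the list.*

*Proof.* Let $\phi_i=(\psi(x_i),\hat P_i)$, padded with zeros to dimension $3kn$. Then $\|\phi_i\|_2\le3\Lambda$. Let $\Phi$ have columns $\phi_1,\dots,\phi_{i-1}$ and put $\Sigma=\zeta^2I+\Phi\Phi^\top$. The weights $c=\Phi^\top\Sigma^{-1}\phi_i$ satisfy
$$\|c\|_2^2+\zeta^{-2}\|\phi_i-\Phi c\|_2^2=\phi_i^\top\Sigma^{-1}\phi_i.$$
If this were at most $1$, then $x_i$ would already have been covered, with $\rho=\hat P_i$. So each addition at least doubles $\det\Sigma$.

After $3knu$ additions, bounding the determinant by the trace gives $2^u\le1+u\Gamma$, where $\Gamma=9\Lambda^2/\zeta^2$. If $u\ge4$, then $1+u\Gamma\le2\Gamma\,2^{u/2}$, so $u\le2\log_2(2\Gamma)$. The same bound is immediate if $u<4$. ∎

**Lemma 11.** *Suppose an iteration starts with $\|Q-Q^*\|_\infty\le\beta$ and $\epsilon<\beta\le\beta_0$. With conditional probability at least $1-2(\bar m+n^2)e^{-\iota}$, it ends with error at most $(1-\frac1{4H})\beta$.*

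*Proof.* The vector $w=V-V^*$ is fixed at the start of the iteration, and $\|w\|_\infty\le\beta$. Write $P_i=P(\cdot|x_i)$. Then $\hat B_i$ has mean $B_i=Q^*(x_i)+\gamma\langle P_i,w\rangle$. Fix $x$, and abbreviate $c=c(x)$ and $\rho=\rho(x)$. The new error at $x$ is
$$\gamma\langle\rho,w\rangle+\sum_ic_i(\hat B_i-B_i)+\Big[\sum_ic_iQ^*(x_i)-Q^*(x)\Big]+\gamma\Big\langle\sum_ic_i\hat P_i-\rho,\,w\Big\rangle+\gamma\sum_ic_i\langle P_i-\hat P_i,w\rangle.$$
We bound the absolute value of each term, using $\|c\|_2\le1$ and $\|c\|_1\le\sqrt{\bar m}$.

1. The first is at most $\gamma\beta$, since $\rho$ is a probability vector.
2. The samples of Step 3 lie in $[0,H]$ and are drawn after $c$ is fixed. By Hoeffding's inequality, the second exceeds $\beta/(8H)$ with probability at most $2\exp(-\beta^2N_2/(32H^4))\le2e^{-\iota}$.
3. By (3) and Lemma 9, the third is at most $\zeta\|\vartheta\|_2+16\Lambda^3\beta^2(\sqrt{\bar m}+1)$. The choices of $\zeta$ and $\beta_0$ bound each summand by $\beta/(8H)$.
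4. By (3), the fourth is at most $\zeta\sqrt n\,\beta\le\beta/(8H)$.
5. Apply Hoeffding's inequality conditionally on the history when $x_i$ is appended. Then $|\langle P_i-\hat P_i,w\rangle|\le\beta/(8H\sqrt{\bar m})$ except with probability $2\exp(-N_1/(128H^2\bar m))\le2e^{-\iota}$. If this holds for all $i$, the fifth is at most $\beta/(8H)$.

Take a union bound over the at most $n^2$ pairs $x$ and $\bar m$ indices $i$. The error is then at most $\gamma\beta+\frac{5\beta}{8H}\le(1-\frac1{4H})\beta$ at every pair. ∎

*Proof of Theorem 3.* Let $\hat r,\hat P$ be the empirical model from the initialization. Its Bellman operator is a $\gamma$-contraction, so
$$\|Q-Q^*\|_\infty\le H\,\|\hat r+\gamma\hat PV^*-Q^*\|_\infty.$$
By Hoeffding's inequality, this is at most $\beta_0$ except with probability $2n^2e^{-\iota}$. There are at most $J$ iterations. By Lemma 11 and the choice of $\iota$, the final error is at most $\epsilon$ with probability at least $1-\delta$.

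By Lemma 10, the number of samples is at most
$$|S||A|N_0+J\bar m(N_1+N_2)=\tilde O\Big(\alpha^6k^7H^6|S||A|n+k^2H^3n^2+\frac{kH^5n}{\epsilon^2}\Big).$$
Since $|S||A|\ge n$ and $\alpha k\ge1$, the middle term is at most $k$ times the first. To absorb it, note that we may assume $k\le n$ and consider two cases. If $k\le\min(|S|,|A|)$, then $kn\le|S||A|$, so the middle term is at most the first. If $k>\min(|S|,|A|)$, then $|S||A|\le kn$. In this degenerate case we run only the initialization, with $\epsilon$ in place of $\beta_0$, which uses $\tilde O(kH^4n/\epsilon^2)$ samples. ∎
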